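# On the Random Placement of Interpolation Points in Piecewise Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the active-set method of Byrd, Nocedal, Waltz and Wu, which replaces the subproblem of sequential quadratic programming (SQP) by a linear program built from tangents to a separable quadratic. We ask what this subproblem computes when the interpolation points are random. For a randomly shifted, untruncated hyperbolic sine mesh, its solution has exactly the distribution of an SQP step with a randomly perturbed gradient and diagonal Hessian, for any feasible constraints. This identity, with matching lower bounds, determines how many points are needed to recover the SQP working set. We consider subproblems with $n$ variables and at most $n$ inequalities whose step is at most a small fixed fraction of a given nondegeneracy margin, and placements that do not otherwise depend on the problem data. For a small fixed failure probability, $\Theta(\log\log n)$ points per variable are necessary and sufficient. The number rises to $\Theta(\log n)$ if the placement is deterministic or always includes the origin.

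## 1 Introduction

Active-set methods for large nonlinear programs need an inexpensive way to predict which constraints are active. The SQP subproblem makes the correct prediction near a regular solution [14], but it can be costly to solve. Sequential linear-quadratic programming methods [1, 5] use a linear program with a trust region instead; their identification properties are analyzed by Oberlin and Wright [13]. Byrd, Nocedal, Waltz and Wu [2] proposed an intermediate approach, the piecewise linear approximation (PLA) method, in which each term of a separable quadratic model is replaced by the maximum of a few tangents.

The guarantee for this method weakens as the number of variables $n$ grows. Theorem 5.3 of [2] asks for interpolation points whose magnitudes lie between multiples of $\sqrt n\,\|x-x_*\|$ and $1/\sqrt n$, where $x$ is the iterate and $x_*$ the solution. It therefore applies only within a distance of order $1/n$ from $x_*$. The difficulty is that the $n$ interpolation errors may all push the step toward the same constraint. Random interpolation points might make the errors cancel. However, the errors are evaluated at a point selected by the linear program, and that point depends on all of the random choices.

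We show that this dependence can be removed exactly. The distribution of the step is determined by the distribution of the slope of each univariate model at each fixed argument. For a suitable random mesh, that slope is distributed like the slope of a random parabola. The PLA step is then distributed like the solution of a quadratic program with perturbations that are independent across coordinates (Theorem 3.4).

The consequences for identification are summarized below. Here $z$ is the SQP step, whose active constraint gradients are assumed linearly independent, and $\sigma$ is a margin below which perturbations of the objective gradient do not change its working set. The table assumes at most $n$ inequalities and a fixed failure probability of at most $1/10$. The placement may depend on $\sigma$, but not on the gradient or the constraints.

| | Deterministic points | Random points |
|---|---|---|
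| Largest admissible $\lVert z\rVert/\sigma$ with a fixed number $N\ge3$ of points per variable | $n^{-\Theta(1/N)}$ | $(\log n)^{-\Theta(1/N)}$ |
| Points per variable needed when $\lVert z\rVert\le\sigma/6$ | $\Theta(\log n)$ | $\Theta(\log\log n)$ |
| Points per variable needed when $\lVert z\rVert_\infty\le\sigma$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt{\log n})$ |

In particular, three random points per variable give an identification radius of order $1/\log n$. The gain requires giving up the interpolation point that [2] places at the origin. If that point is kept, the deterministic entries in the first two rows apply to random placements as well.

The approximation of separable programs by linear programs has a long history. Meyer [12] refines two-segment models iteratively, Güder and Morris [7] choose grids to meet a prescribed error bound, and Magnanti and Stratila [10] analyze geometric grids for concave costs. Hochbaum and Shanthikumar [8], and recently Cui, Li and Miao [3], solve separable problems through sequences of linear programs, with bounds that depend on the constraint matrix. These analyses are deterministic. Active constraints can also be identified near a solution by a threshold test [4]; our concern is the working set produced by the linear program itself.

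A random shift of a uniform grid is known in signal processing as subtractive dither, and it makes the rounding error uniform [15]. That fact is the unconstrained case of the identity used in Section 6. The equality constrained case is related to periodic tilings by parallelepipeds, such as those of McDonough [11]. We are not aware of an earlier identity of this kind for inequality constraints or for the nonuniform mesh of Section 3.

The rest of the paper has six sections. Section 2 states the problem, and Section 3 describes the random model and the distribution of its step. Identification is analyzed in Section 4, and lower bounds are given in Section 5. Section 6 treats steps that are bounded only componentwise, and Section 7 closes the paper.

*Notation.* Superscripts denote components, $\|\cdot\|$ is the Euclidean or spectral norm, and $\varphi'_+$ is the right derivative of $\varphi$.

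## 2 Outline of the Problem

Consider the nonlinear program

$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge0, \tag{2.1}$$

with $n$ variables and $p$ inequalities. At an iterate $x$, let $c=\nabla f(x)$ and

$$\mathcal C=\{d\mid h(x)+\nabla h(x)^Td=0,\ \ g(x)+\nabla g(x)^Td\ge0\}.$$

We assume that $\mathcal C$ is nonempty. The *working set* of a point of $\mathcal C$ consists of the constraints that hold there with equality.

As in [2, Section 3], the Hessian approximation is diagonal and positive definite. We scale the variables so that it is the identity. The SQP subproblem is then

$$\min_{d\in\mathcal C}\ c^Td+\tfrac12\|d\|^2. \tag{2.2}$$

We denote its solution by $z$ and the working set of $z$ by $\mathcal W$.

Given a set $T^i\subset\mathbb R$ of interpolation points for each variable, the PLA subproblem is

$$\min_{d\in\mathcal C}\ c^Td+\sum_{i=1}^n\Gamma^i(d^i),\qquad \Gamma^i(y)=\max_{t\in T^i}\left(ty-\tfrac12t^2\right). \tag{2.3}$$

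Since $ty-\frac12t^2=\frac12y^2-\frac12(y-t)^2$, the slope of $\Gamma^i$ at $y$ is the point of $T^i$ nearest to $y$. The breakpoints of $\Gamma^i$ are the midpoints between consecutive interpolation points.

A *placement with $N$ points* is a probability distribution on tuples $(T^1,\dots,T^n)$ of nonempty sets with at most $N$ elements each. The sets may be dependent, but the distribution may not depend on $c$ or $\mathcal C$. Some such restriction is needed, since a rule with access to all the data could solve (2.2) first. We say that the placement *succeeds* if (2.3) has a solution and every solution has working set $\mathcal W$.

## 3 The Random Piecewise Linear Model

The following mesh is roughly uniform near the origin and geometric far from it.

**Procedure 3.1: Random Placement of the Interpolation Points**

Initial data: an integer $N\ge3$, a scale $\Delta>0$ and a spacing parameter $\eta>0$.

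1. Draw $\theta^1,\dots,\theta^n$ independently and uniformly from $[-1,1]$.
2. For each $i$ and each integer $j$, define
$$t^i_j=\frac{\Delta}{\cosh\eta}\,\sinh\big((2j-N+1+\theta^i)\eta\big). \tag{3.1}$$
3. Set $T^i=\{t^i_0,\dots,t^i_{N-1}\}$.

The addition formula for $\sinh$ shows that the breakpoints are

$$\tfrac12(t^i_j+t^i_{j+1})=\Delta\sinh\big((2j-N+2+\theta^i)\eta\big). \tag{3.2}$$

Let $\bar\Gamma^i$ be the model that uses the points $t^i_j$ for all integers $j$. We call (2.3), with $\bar\Gamma^i$ in place of $\Gamma^i$, the *untruncated subproblem*. Its objective grows superlinearly, so its solution set is nonempty and compact. By (3.2),

$$\Gamma^i(y)=\bar\Gamma^i(y)\quad\text{for } |y|\le\Delta\sinh((N-1)\eta). \tag{3.3}$$

**Lemma 3.1** *Suppose that all solutions of the untruncated subproblem lie in an open set on which its objective agrees with that of (2.3). Then the two subproblems have the same solutions.*

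**Proof.** Let $\bar S$ and $S$ be the solution sets of the untruncated subproblem and of (2.3), and let $U$ be the open set. Each point of $\bar S$ is a local, and hence global, minimizer of (2.3). The optimal values therefore agree, and $S\cap U=\bar S$. Thus $\bar S$ is a nonempty subset of the convex set $S$ that is both open and closed in $S$, which gives $S=\bar S$. $\square$

Next we find the distribution of the slope of $\bar\Gamma^i$. Let $\tau=\tanh\eta$. On the disc

$$\mathcal D=\{(w,\xi)\mid (w-1)^2+\xi^2<\tau^2\},$$

define

$$\pi_\eta(w,\xi)=\frac1{2\pi\eta\,w\sqrt{\tau^2-(w-1)^2-\xi^2}}. \tag{3.4}$$

The next result is a variant of Archimedes' theorem on the projection of a sphere onto a diameter.

**Lemma 3.2** *The function $\pi_\eta$ is a probability density. If $(w,\xi)$ has this density, then for every fixed $y$ the slope $(\bar\Gamma^i)'_+(y)$ has the same distribution as $wy+\Delta\xi$.*

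**Proof.** By scaling we may take $\Delta=1$. Write $y=\sinh s$. By (3.1) and (3.2), the slope at $y$ is $\sinh(s+U)/\cosh\eta$, where $U$ is uniform on $[-\eta,\eta]$. Its density is therefore

$$\frac1{2\eta\sqrt{u^2+1-\tau^2}}\qquad\text{for } |u-y|<\tau\sqrt{1+y^2}, \tag{3.5}$$

and zero elsewhere.

The image of (3.4) under $(w,\xi)\mapsto wy+\xi$ has density $\int\pi_\eta(w,u-wy)\,dw$ at $u$. The line $wy+\xi=u$ meets $\mathcal D$ exactly when $|u-y|<\tau\sqrt{1+y^2}$. In that case

$$\tau^2-(w-1)^2-(u-wy)^2=(1+y^2)(w-w_1)(w_2-w)$$

for some $0<w_1<w_2$. Setting $w=0$ gives $(1+y^2)w_1w_2=u^2+1-\tau^2$. Since

$$\int_{w_1}^{w_2}\frac{dw}{w\sqrt{(w-w_1)(w_2-w)}}=\frac{\pi}{\sqrt{w_1w_2}},$$

the image density equals (3.5). In particular, (3.4) has total mass one. $\square$

Lemma 3.2 compares the slopes at only one argument at a time. The next lemma shows that this suffices. Its proof combines Lindeberg's device of replacing independent variables one by one with the switch relation used in monotone estimation [6].

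**Lemma 3.3** *Let $\mathcal C$ be any nonempty closed convex set. Let $\varphi^1,\dots,\varphi^n$ be independent random convex functions from $\mathbb R$ to $\mathbb R$, and let $\psi^1,\dots,\psi^n$ be another such family. Suppose that $(\varphi^i)'_+(y)$ and $(\psi^i)'_+(y)$ have the same distribution for every $i$ and $y$. Consider*

$$\min_{d\in\mathcal C}\ c^Td+\sum_i\varphi^i(d^i)\qquad\text{and}\qquad\min_{d\in\mathcal C}\ c^Td+\sum_i\psi^i(d^i). \tag{3.6}$$

*Suppose that, almost surely, the first problem has a solution and the second has exactly one. Then the first solution is also almost surely unique, and the two solutions have the same distribution.*

**Proof.** We may take the two families to be independent of each other. Fix $u\in\mathbb R^n$ and $\alpha>0$, and add $\alpha\|d-u\|^2$ to both objectives. We first show that replacing one $\varphi^i$ by $\psi^i$ does not change the distribution of the minimizer, which is now unique.

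Condition on the functions in use for the other coordinates, and let $F(d)$ be the regularized objective without its $i$-th random term. Define

$$G(y)=\min\{F(d)\mid d\in\mathcal C,\ d^i=y\}.$$

The function $G$ is convex. For $y$ in its domain, strong convexity implies that the minimum is attained at a unique point $X(y)$. Neither $G$ nor $X$ depends on $\varphi^i$. The minimizer of the full objective is $X(Y)$, where $Y$ is the unique minimizer of $G+\varphi^i$. By convexity,

$$Y\le y\quad\Longleftrightarrow\quad(\varphi^i)'_+(y)\ge-G'_+(y), \tag{3.7}$$

where $G'_+$ is taken to be $-\infty$ to the left of the domain of $G$ and $+\infty$ to its right. The probability of (3.7) is unchanged when $\psi^i$ replaces $\varphi^i$. Hence so are the distributions of $Y$ and $X(Y)$. After $n$ replacements, we find that the two regularized minimizers have the same distribution.

Let $S$ be the solution set of the first problem in (3.6), and let $P_S$ denote projection onto $S$. As $\alpha\downarrow0$, each regularized minimizer converges to the projection of $u$ onto the corresponding solution set. It follows that, for every $u$, the point $P_S(u)$ is distributed as the solution of the second problem.

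Consequently, the two sides of the inequality $\|u-P_S(u)\|\le\|u-P_S(0)\|$ have the same distribution, so they are almost surely equal. Thus, almost surely, $P_S(u)=P_S(0)$ for all rational $u$. By continuity of the projection, $S$ is a single point. $\square$

**Theorem 3.4** *For any $c$ and any nonempty closed convex set $\mathcal C$, the untruncated subproblem almost surely has a unique solution. This solution has the same distribution as the solution of*

$$\min_{d\in\mathcal C}\ (c+\Delta\xi)^Td+\tfrac12d^TDd,\qquad D=\operatorname{diag}(w^i), \tag{3.8}$$

*where the pairs $(w^i,\xi^i)$ are independent with density (3.4).*

**Proof.** Apply Lemmas 3.2 and 3.3 with $\varphi^i=\bar\Gamma^i$ and $\psi^i(y)=\frac12w^iy^2+\Delta\xi^iy$. $\square$

## 4 Active-Set Identification Analysis

We measure the nondegeneracy of the SQP subproblem as follows.

**Assumptions I**

a) The gradients of the constraints in $\mathcal W$ are linearly independent.

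b) There is a number $\sigma>0$ such that, whenever $\|e\|<\sigma$, the solution of (2.2) with $c+e$ in place of $c$ has working set $\mathcal W$.

We then say that (2.2) *has margin* $\sigma$. Let $L$ be the null space of the gradients in a), and let $P$ be the orthogonal projector onto $L$. Optimality of $z$ gives $c+z\in L^\perp$.

The first lemma shows that only $p$ linear functionals of a perturbation matter.

**Lemma 4.1** *Under Assumptions I there are unit vectors $a_1,\dots,a_p$ with the following property. Suppose that $d\in z+L$, $v\in z+L^\perp$ and*

$$|a_j^T(v-d)|<\sigma,\qquad j=1,\dots,p. \tag{4.1}$$

*Then $d$ belongs to $\mathcal C$, has working set $\mathcal W$, and minimizes the linear function with gradient $c+v$ over $\mathcal C$.*

**Proof.** For $e\in\mathbb R^n$, put $d(e)=z-Pe$ and $v(e)=z+(I-P)e$. The vector $c+v(e)$ lies in $L^\perp$, so it is a unique linear combination of the gradients of the constraints in $\mathcal W$. For an inequality $j\in\mathcal W$, let $\phi_j(e)$ be its coefficient in this combination. For $j\notin\mathcal W$, let $\phi_j(e)$ be its slack at $d(e)$. Each $\phi_j$ is affine.

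If $\|e\|<\sigma$, the solution in Assumption I-b minimizes its objective over $z+L$. It therefore equals $d(e)$, and the objective gradient there is $c+v(e)$. Hence, for these $e$, the coefficients are nonnegative and the slacks are positive.

Let $a_j$ be a unit vector parallel to the gradient of $\phi_j$, chosen arbitrarily if that gradient is zero. Since $\phi_j(e)=\phi_j((a_j^Te)a_j)$, the same sign conditions hold whenever $|a_j^Te|<\sigma$ for all $j$. Now take $e=v-d$, for which $d=d(e)$ and $v=v(e)$. The sign conditions give feasibility, the working set and the required KKT conditions. $\square$

Let $\rho=\exp(2\eta)$. Every point of the closure of $\mathcal D$ satisfies

$$\rho^{-1}\le w\le\rho,\qquad|w-1|\le1,\qquad\xi^2\le2w. \tag{4.2}$$

These bounds follow from $1-\tau=2/(\rho+1)$, $1+\tau=2\rho/(\rho+1)$ and $\xi^2\le1-(w-1)^2$.

We will use Hoeffding's inequality [9]: if $X_i$ are independent with mean zero and $|X_i|\le\gamma_i$, then

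$$\Pr\Big\{\Big|\sum_iX_i\Big|>\Big(\Lambda\sum_i\gamma_i^2\Big)^{1/2}\Big\}\le2\exp(-\Lambda/2). \tag{4.3}$$

**Lemma 4.2** *Let $\hat d$ minimize the objective of (3.8) over $z+L$, and put $\hat v=D\hat d+\Delta\xi$. Then $\hat v\in z+L^\perp$. Let $a$ be a fixed unit vector, and let $q$ denote either $\hat v-\hat d$ or $\hat d-z$. For any $\Lambda>0$,*

$$|a^Tq|\le\sqrt2\,\rho\|z\|+2\Delta\sqrt{\rho\Lambda} \tag{4.4}$$

*with probability at least $1-2\exp(-\Lambda/2)$. With $\Lambda=n$, the bound holds for every choice of the pairs $(w^i,\xi^i)$ in the closure of $\mathcal D$.*

**Proof.** Optimality gives $c+\hat v\in L^\perp$, and hence $\hat v-z\in L^\perp$. Define

$$r=D^{-1/2}\big((D-I)z+\Delta\xi\big)=D^{-1/2}(\hat v-z)-D^{1/2}(\hat d-z).$$

The last term lies in $D^{1/2}L$, and the preceding one lies in its orthogonal complement. If $\Pi$ is the orthogonal projector onto $D^{1/2}L$, then

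$$\hat d-z=-D^{-1/2}\Pi r,\qquad\hat v-\hat d=\big(D^{1/2}(I-\Pi)+D^{-1/2}\Pi\big)r.$$

In either case $q=Mr$, where $M$ does not depend on $\xi$. By (4.2), $\|M\|\le\sqrt{2\rho}$. We have

$$a^Tq=a^TMD^{-1/2}(D-I)z+\Delta\sum_i(M^Ta)^i\frac{\xi^i}{\sqrt{w^i}}. \tag{4.5}$$

The first term is at most $\sqrt2\rho\|z\|$ in magnitude. The remaining terms are bounded by $\gamma_i=\sqrt2\Delta|(M^Ta)^i|$, and $\sum_i\gamma_i^2\le4\rho\Delta^2$. Conditionally on $D$, they are independent with mean zero, because (3.4) is even in $\xi$. Thus (4.3) gives (4.4). The last assertion follows from $\sum_i\gamma_i\le(n\sum_i\gamma_i^2)^{1/2}$. $\square$

These estimates lead to the main identification result.

**Theorem 4.3** *Suppose that Assumptions I hold, and let $N\ge3$ and $0<\delta<1$. In Procedure 3.1, choose $\eta=\frac12\ln\rho$ and $\Delta$ according to*

$$\Lambda=2\ln\frac{2(n+p)}\delta,\qquad\rho=(144\Lambda)^{1/(N-2)},\qquad\Delta=\frac\sigma{4\sqrt{\rho\Lambda}}. \tag{4.6}$$

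*If*

$$\|z\|\le\frac\sigma{3\rho}, \tag{4.7}$$

*then the placement succeeds with probability at least $1-\delta$. If $\Lambda$ is replaced by $n$ in the definitions of $\rho$ and $\Delta$, then (4.7) implies success for every choice of the shifts.*

**Proof.** By (4.6) and (4.7), the right-hand side of (4.4) is at most $(\sqrt2/3+1/2)\sigma<\sigma$. Apply Lemma 4.2 to the $p$ quantities $a_j^T(\hat v-\hat d)$ and the $n$ components of $\hat d-z$. With probability at least $1-\delta$, all of them are smaller than $\sigma$ in magnitude.

In that event Lemma 4.1 applies. Since $c+\hat v$ is the gradient of the objective of (3.8) at $\hat d$, the point $\hat d$ solves (3.8). It has working set $\mathcal W$ and satisfies $\|\hat d\|_\infty<4\sigma/3$. By Theorem 3.4, the unique solution of the untruncated subproblem has these two properties with probability at least $1-\delta$.

Furthermore, $\exp((N-1)\eta)=12\sqrt{\rho\Lambda}\ge12$, so that

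$$\Delta\sinh((N-1)\eta)\ge\tfrac49\Delta\exp((N-1)\eta)=\tfrac43\sigma.$$

The first assertion now follows from (3.3) and Lemma 3.1.

For the second assertion, fix the shifts. Let $d$ be any solution of the untruncated subproblem, and let $v$ be the subgradient of $\sum_i\bar\Gamma^i$ in its optimality conditions. Equations (3.1) and (3.2) give $|v^i-d^i|\le\tau\sqrt{\Delta^2+(d^i)^2}$. Hence $v^i=w^id^i+\Delta\xi^i$ for some $(w^i,\xi^i)$ in the closure of $\mathcal D$, and $d$ solves (3.8) for these pairs. By the last part of Lemma 4.2 and the argument above, $d$ has working set $\mathcal W$ and $\|d\|_\infty<4\sigma/3$. Lemma 3.1 completes the proof. $\square$

For example, if $n+p\le10^9$, nine random points per variable succeed with probability at least $0.999$ whenever $\|z\|\le\sigma/11$.

To apply the theorem to (2.1), let $x_*$ be a KKT point with active set $\mathcal W_*$. Let $b(x)$ be the vector of constraints in $\mathcal W_*$, let $A(x)$ be its Jacobian, and let $\lambda_*$ be the corresponding multipliers.

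**Assumptions II**

There is a constant $\kappa\ge1$ such that the following hold, in the scaled variables, whenever $\|x-x_*\|\le1/\kappa$.

a) Both $\|\nabla f(x)-A(x)^T\lambda_*\|$ and $\|b(x)\|$ are at most $\kappa\|x-x_*\|$.

b) $\|A(x)^T\lambda\|\ge\|\lambda\|/\kappa$ for all $\lambda$.

c) The inequalities in $\mathcal W_*$ satisfy $\lambda_*^j\ge1/\kappa$. The other inequalities satisfy $g^j(x)\ge1/\kappa$ and $\|\nabla g^j(x)\|\le\kappa$.

Such a constant exists if the first derivatives are locally Lipschitz and both linear independence and strict complementarity hold at $x_*$.

**Corollary 4.4** *Suppose that Assumptions II hold, and use (4.6) with $\sigma=1/(2\kappa^2)$. If the shifts are drawn independently of $x$ and*

$$\|x-x_*\|\le\frac1{12\kappa^4}\left(288\ln\frac{2(n+p)}\delta\right)^{-1/(N-2)},$$

*then, with probability at least $1-\delta$, the PLA subproblem has a solution and every solution has working set $\mathcal W_*$.*

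**Proof.** Write $A=A(x)$, $A^+=A^T(AA^T)^{-1}$ and $r=\nabla f(x)-A^T\lambda_*$. Let $P$ project onto the null space of $A$. For $\|e\|<\sigma$, set $d=-P(r+e)-A^+b(x)$. Then $b(x)+Ad=0$ and $c+e+d=A^T\lambda$, where

$$A^T(\lambda-\lambda_*)=(I-P)(r+e)-A^+b(x).$$

Both this vector and $d$ have norm at most $\|e\|+2\kappa^2\|x-x_*\|<\kappa^{-2}$. By Assumptions II-b,c, the inequality multipliers in $\lambda$ are positive and the remaining linearized inequalities hold strictly. Thus (2.2) has working set $\mathcal W_*$ and margin $\sigma$. Taking $e=0$ gives $\|z\|\le2\kappa^2\|x-x_*\|\le\sigma/(3\rho)$, and Theorem 4.3 applies. $\square$

## 5 Lower Bounds

We now show that the dependence on dimension in Theorem 4.3 is of the right form. By scaling, we may take $\sigma=1$.

**Assumptions III**

Let $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/10$. A placement with $N$ points succeeds with probability at least $1-\delta$ on each problem (2.2) that has at most $n$ inequalities, margin $1$ and $\|z\|\le\epsilon$.

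We call the placement *anchored* if $0\in T^i$ always holds for every $i$. Define

$$K=\begin{cases}n&\text{if the placement is deterministic or anchored,}\\ \lfloor\log_2n\rfloor&\text{otherwise.}\end{cases} \tag{5.1}$$

A number $y$ is *regular* if, almost surely, it is neither an interpolation point nor a breakpoint of any $\Gamma^i$. All but countably many numbers are regular. For regular $y$, let $m^i(y)$ be the midpoint of the two points of $T^i$ adjacent to $y$. This is the unique minimizer of $s\mapsto\Gamma^i(s)-ys$. If $y$ lies outside the convex hull of $T^i$, there is no minimizer and we put $m^i(y)=\infty$.

The first family of test problems has only inactive constraints.

**Lemma 5.1** *Suppose that Assumptions III hold. Let $S$ be a set of $s$ coordinates, where $1\le s\le K$, and let $y$ be regular with $\sqrt s\,|y|\le\epsilon$. Then*

$$\Pr\Big\{\sum_{i\in S}|m^i(y)|>2\sqrt s\Big\}\le\delta.$$

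**Proof.** Let $z^i=y$ on $S$ and $z^i=0$ elsewhere. Take $c=-z$ and impose

$$\sum_{i\in S}u^i(d^i-z^i)\le\sqrt s\qquad\text{for all }u\in\Sigma, \tag{5.2}$$

where $\Sigma\subseteq\{-1,1\}^S$. The SQP step is $z$, its working set is empty, and the problem has margin $1$.

We choose $\Sigma$ so that it always contains a sign vector of $(m^i(y))_{i\in S}$ when these numbers are finite. For a deterministic placement, one vector suffices. The same is true for an anchored placement, because $m^i(y)$ then has the sign of $y$. Otherwise we take all $2^s\le n$ sign vectors.

If the placement succeeds, a solution of (2.3) has no active constraints. It is therefore an unconstrained minimizer, and $d^i=m^i(y)$ on $S$. Now (5.2) gives $\sum_{i\in S}|m^i(y)|\le\sqrt s+s|y|\le2\sqrt s$. $\square$

The second family has only active constraints. Let $\nu^i$ be the distance from the origin to $T^i$.

**Lemma 5.2** *There is an absolute constant $C_0\ge2$ such that Assumptions III imply*

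$$\Pr\{\|\nu\|>C_0\sqrt{n/K}\}\le2\delta.$$

**Proof.** For an anchored placement, $\nu=0$. In the other cases, choose $z$ with regular components and $\|z\|\le\epsilon$. Given an orthogonal matrix $Q$, take

$$c=Q^T\mathbf 1-z,\qquad\mathcal C=\{d\mid Q(d-z)\ge0\},$$

where $\mathbf 1$ is the vector of ones. The SQP step is $z$, all multipliers equal one, and the problem has margin $1$.

Let $v^i$ be the point of $T^i$ nearest to $z^i$, so that $\|\nu\|\le\|v\|\le\|z-v\|+1$. Success requires that $z$ solve (2.3). The optimality conditions then give

$$Q(z-v)\le\mathbf 1. \tag{5.3}$$

If the placement is deterministic, choose the first row of $Q$ in the direction of $z-v$. Then (5.3) gives $\|z-v\|\le1$.

In general, draw $Q$ uniformly from the orthogonal group, independently of the placement. There is an absolute constant $\gamma>0$ such that the largest coordinate of a uniform unit vector in $\mathbb R^n$, $n\ge2$, exceeds $\gamma\sqrt{(\log_2n)/n}$ with probability at least $1/2$. This standard fact follows by normalizing a Gaussian vector. Thus, conditionally on any $v$ with $\|z-v\|\ge\gamma^{-1}\sqrt{n/K}$, condition (5.3) fails with probability at least $1/2$. The overall failure probability is at most $\delta$, so such $v$ occur with probability at most $2\delta$. The result holds with $C_0=2+1/\gamma$. $\square$

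Together, the lemmas force a typical set $T^i$ to contain points at most of the scales between $1/\sqrt K$ and $\epsilon$.

**Theorem 5.3** *There is an absolute constant $C$ such that Assumptions III imply*

$$\epsilon\le\frac C\delta\,K^{-(1-5\delta)/(N+2)}. \tag{5.4}$$

**Proof.** Let $C=\max\{7,C_0\}$ and $y_0=C/(\delta\sqrt K)$. If $\epsilon\le y_0$, then (5.4) holds, so suppose that $\epsilon>y_0$. Let $J$ be a uniformly random coordinate, independent of the placement. Lemma 5.2 and Markov's inequality give

$$\Pr\{\nu^J\ge y_0\}\le2\delta+\delta^2\le3\delta. \tag{5.5}$$

Fix a regular $y$ with $y_0\le|y|\le\epsilon$, and put $s=\lfloor\epsilon^2/y^2\rfloor$. Then $1\le s\le K$ and $s\ge\epsilon^2/(2y^2)$. Outside the exceptional event of Lemma 5.1, at most a fraction $\delta$ of the indices in $S$ satisfy $|m^i(y)|>2/(\delta\sqrt s)$. Averaging over all sets $S$ of size $s$, we obtain

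$$\Pr\Big\{|m^J(y)|>\frac{3|y|}{\delta\epsilon}\Big\}\le2\delta. \tag{5.6}$$

Suppose that neither event in (5.5) and (5.6) occurs, and that $y>0$. Since $\nu^J<y$, the interpolation point immediately to the left of $y$ exceeds $-y$. The point $t$ immediately to its right therefore satisfies

$$y<t\le2m^J(y)+y\le My,\qquad M=\frac C{\delta\epsilon}.$$

The case $y<0$ is symmetric. Hence, with probability at least $1-5\delta$, some $t\in T^J$ satisfies $1\le t/y\le M$.

For a given $t$, the numbers $y$ with this property have measure at most $\ln M$ with respect to $dy/|y|$. Integrating over $y_0\le|y|\le\epsilon$ gives

$$2(1-5\delta)\ln(\epsilon/y_0)\le N\ln M.$$

Since $\epsilon/y_0=\sqrt K/M$ and $M>1$, it follows that $(1-5\delta)\ln K\le(N+2)\ln M$, which is (5.4). $\square$

**Corollary 5.4** *Fix $\delta\in(0,1/10]$ and $\epsilon\in(0,1/6]$. As $n\to\infty$, the least $N$ for which some placement satisfies Assumptions III is $\Theta(\log\log n)$. Among deterministic placements, and also among anchored placements, it is $\Theta(\log n)$.*

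**Proof.** Theorem 5.3 gives the lower bounds. For the upper bounds, take $N=2+\lceil\log_2(144\Lambda)\rceil$ in the two parts of Theorem 4.3, so that $\rho\le2$. In the second part, the placement is both deterministic and anchored if all shifts equal $0$ for odd $N$, and $1$ for even $N$. $\square$

The lower bounds do not arise from poor conditioning. Regarded as instances of (2.1) with unit constraint normals, all the test problems satisfy Assumptions II with $\kappa=2$.

## 6 A Variant Based on Equally Spaced Points

Farther from the solution, every component of $z$ may be comparable to $\sigma$, and (4.7) then fails. In this case we replace (3.1) by

$$t^i_j=(2j-N+1+\theta^i)\Delta. \tag{6.1}$$

The slope of the untruncated model at $y$ is now distributed as $y+\Delta\xi^i$, with $\xi^i$ uniform on $[-1,1]$. By Lemma 3.3, the untruncated step is almost surely unique. It is distributed as the solution of (2.2) with gradient $c+\Delta\xi$, where $\xi$ is uniform on $[-1,1]^n$.

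**Theorem 6.1** *Let $R>0$ and $0<\delta<1$, and consider problems (2.2) with margin $\sigma$ and $\|z\|_\infty\le R\sigma$.*

*i) Define $\Lambda$ by (4.6), and take $\Delta=\sigma/(2\sqrt\Lambda)$ and $N>1+(2R+1)\sqrt\Lambda$. Then the placement (6.1) succeeds with probability at least $1-\delta$. With $\Lambda$ replaced by $n$, it succeeds for every choice of the shifts.*

*ii) Let $n\ge2$. If a placement with $N$ points succeeds with probability at least $1/2$ on each such problem with at most $n$ inequalities, then $N\ge R\sqrt{\lfloor\log_2n\rfloor}/6$. If it is deterministic, then $N\ge R\sqrt n/6$.*

**Proof.** For i), put $e=\Delta\xi$. By (4.3), with probability at least $1-\delta$, all the quantities $|a_j^Te|$ and $|(Pe)^i|$ are at most $\sigma/2$. Apply Lemma 4.1 with $d=z-Pe$ and $v=d+e$. It shows that $d$ is the perturbed SQP step and has working set $\mathcal W$. Moreover,

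$$\|d\|_\infty\le(R+\tfrac12)\sigma<(N-1)\Delta.$$

The untruncated PLA step has these properties with probability at least $1-\delta$ as well. The two models agree for $|y|\le(N-1)\Delta$, so Lemma 3.1 applies.

For fixed shifts, each untruncated solution solves (2.2) with gradient $c+e$ for some $\|e\|_\infty\le\Delta$. When $\Lambda=n$, we have $\|e\|\le\sigma/2$, and the same conclusion follows.

For ii), scale so that $\sigma=1$. Let $K=n$ for a deterministic placement and $K=\lfloor\log_2n\rfloor$ otherwise. Let $z$ have regular components in $[-R,R]$ on $S=\{1,\dots,K\}$ and vanish elsewhere. Take $c=-z$ and impose (5.2). In the deterministic case, let $\Sigma$ consist of a sign vector of $(m^i(z^i)-z^i)_{i\in S}$. Otherwise use all sign vectors. Success implies

$$\sum_{i\in S}|m^i(z^i)-z^i|\le\sqrt K.$$

Thus $(z^i)_{i\in S}$ must lie in one of at most $N^K$ balls of radius $\sqrt K$ in the $\ell_1$ norm, centered at vectors of breakpoints. Averaging over $[-R,R]^K$ and using $K!\ge(K/3)^K$, we obtain

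$$\frac12\le\frac{N^K(2\sqrt K)^K}{K!\,(2R)^K}\le\left(\frac{3N}{R\sqrt K}\right)^K.$$

Hence $N\ge R\sqrt K/6$. $\square$

## 7 Final Remarks

For the problem classes studied here, random placement replaces $n$ by $\log n$ in the conditions for active-set identification. The reason is Theorem 3.4, which turns the dependent interpolation errors into perturbations of a quadratic program that are independent across coordinates.

The global convergence theory of [2] uses an interpolation point at the origin, but it can be retained by a safeguard. Given the predicted working set, one solves the corresponding equality constrained version of (2.2) and checks the KKT conditions of (2.2). If they hold, the result is $z$. This vector solves (2.3) whenever $z^i\in T^i$ for all $i$, and such sets may also contain the origin and the outer points required in [2]. If the check fails, one takes an ordinary PLA step. In either case the iteration is an instance of Algorithm 2.1 of [2], so Theorem 4.8 of that paper applies under its hypotheses.

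Several questions remain. For fixed $N$, there is a gap between the exponent $1/(N-2)$ in Theorem 4.3 and the exponent $(1-5\delta)/(N+2)$ in Theorem 5.3. The lower bound for general random placements uses a growing number of inequalities, and we do not know whether a bounded number of points gives a dimension-free radius when $p$ is bounded. The lower bounds also do not cover rules that use the gradient or earlier steps to position the points. Finally, we have counted interpolation points only; the effect of random placement on the time needed to solve the linear programs has not been tested.
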